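\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks[3]
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\K}{\mathbf{K}}
\DeclareMathOperator{\Ei}{Ei}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{MIMO Mutual Information Beyond the Mean:\\Exact Cumulants of Every Order in Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2019, Wei expressed the mean of the mutual information
\begin{equation*}
\I=\ln\det\left(\mathbf{I}_{m}+\frac{1}{t}\mathbf{HH}^{\dag}\right)
\end{equation*}
of an $m\times n$ i.i.d.\ Rayleigh channel through two polynomials in $t$ and the exponential integral, and predicted a similar structure for the higher moments. We prove that the cumulant of any order $k$ is a finite sum
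\begin{equation*}
\kappa_k=\sum_{d=0}^{k}\sum_{r=0}^{k-d}\binom{k}{d}Q_{r,d}(t)B_{k-d,r}(t).
\end{equation*}
The $B_{l,r}$ are Bell polynomials in the first $k$ moments of the single-antenna mutual information. The $Q_{r,d}$ are explicit polynomials, of degree exactly $r(m+n-2)+d(m+n-3)$ when $m+n\geq3$ and $r+d\geq1$. For fixed $k$, they can be computed in a number of arithmetic operations nearly linear in $m+n$. We also prove that each order requires a new special function. In particular, the variance has no finite expression in elementary functions and the exponential integral.
\end{abstract}

\section{Introduction}
The performance of a Multiple-Input-Multiple-Output (MIMO) link is governed by the distribution of its mutual information. The mean gives the capacity under fast fading, while the higher cumulants describe the fluctuations that cause outage under slow fading. For an isotropic Gaussian input and a Signal-to-Noise Ratio (SNR) $1/t>0$, the mutual information in nats is~\cite{Telatar}
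\begin{equation}\label{eq:I}
\I=\ln\det\left(\mathbf{I}_{m}+\frac{1}{t}\mathbf{HH}^{\dag}\right)=\sum_{i=1}^{m}\ln\left(1+\frac{\lambda_i}{t}\right).
\end{equation}
Here $\mathbf{H}$ is an $m\times n$ matrix of independent standard complex Gaussian variables, and the $\lambda_i$ are the eigenvalues of $\mathbf{HH}^{\dag}$. By symmetry we take $m\leq n$, and we put $\alpha=n-m$. The cumulants $\kappa_k$ are defined by
\begin{equation}
M(s,t)=\E\!\left[\e^{s\I}\right],\qquad \ln M(s,t)=\sum_{k\geq1}\kappa_k\frac{s^k}{k!}.
\end{equation}

Telatar~\cite{Telatar} wrote $\kappa_1$ as an integral of Laguerre polynomials. Wei~\cite{Wei} evaluated this integral as
\begin{equation}\label{eq:Wei}
\kappa_1=\sum_{j=0}^{n+m-3}a_{j}t^{j}+\e^{t}\Ei(-t)\sum_{j=0}^{n+m-2}b_{j}t^{j},
\end{equation}
where $\Ei(-t)=-\int_t^\infty x^{-1}\e^{-x}\dd x$ and $a_j$, $b_j$ are explicit finite sums; see~\cite{ShinLee,Adibi} for earlier closed forms of the mean. He posed the second moment as an open problem and anticipated a finite polynomial structure at higher orders.

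Beyond the mean, the basic known result is the determinant formula~\cite{WangGiannakis,ChenMcKay}
\begin{equation}\label{eq:MGF}
M(s,t)=\frac{1}{D_m}\det\left(\int_0^\infty x^{\alpha+i+j}\left(1+\frac{x}{t}\right)^{s}\e^{-x}\dd x\right),
\end{equation}
where $0\leq i,j\leq m-1$ and $D_m=\prod_{i=0}^{m-1}i!(\alpha+i)!$. By differentiating such determinants, Shin, Win, Lee, and Chiani~\cite{SWLC} represented the cumulants as traces of matrices of special functions, also for correlated channels. Another exact expression for the variance is in~\cite{MSSC}. These formulas involve families of special functions that grow with the channel dimensions. Chen and McKay~\cite{ChenMcKay} characterized~(\ref{eq:MGF}) by a Painlev\'e~V equation, from which large-dimension and low-SNR expansions of the cumulants were derived in~\cite{LMC}. For the related von Neumann entropy, which has no parameter $t$, cumulants of any order were obtained by Huang and Wei~\cite{HuangWei}.

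In this paper, we extend~(\ref{eq:Wei}) to every order. We show that $k$ special functions, the same for all $m$ and $n$, suffice for $\kappa_k$, and that each order needs a new one. We also find the exact degrees of their polynomial coefficients and compute these coefficients without determinants. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:con} discusses some remaining questions.

\section{Main Result}\label{sec:main}
The special functions are the moments of~(\ref{eq:I}) for $m=n=1$,
\begin{equation}\label{eq:mu}
\mu_j(t)=\int_0^\infty\ln^{j}\left(1+\frac{x}{t}\right)\e^{-x}\dd x,\qquad j\geq1.
\end{equation}
In particular, $\mu_1=-\e^t\Ei(-t)$. Their generating function $z_0$ and their partial Bell polynomials $B_{l,r}$ are defined by
\begin{equation}\label{eq:Bell}
z_0(s,t)=\sum_{j\geq1}\mu_j(t)\frac{s^j}{j!},\qquad
\frac{z_0^r}{r!}=\sum_{l\geq r}B_{l,r}(t)\frac{s^l}{l!}.
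\end{equation}
With $(a)_l=a(a+1)\cdots(a+l-1)$ and a new variable $z$, let
\begin{multline}\label{eq:h}
h_p(s,z)=\sum_{l=0}^{p}\binom{p}{l}(-t)^{p-l}\\
\times\left(z\,(s+1)_l+\sum_{i=0}^{l}(s+i+1)_{l-i}\,t^i\right).
\end{multline}
Let $\K$ be the $m\times m$ matrix with entries
\begin{equation}\label{eq:K}
K_{ij}=\frac{i!}{(\alpha+i)!}\sum_{a=0}^{i}\sum_{b=0}^{j}C_{ia}C_{jb}\,h_{\alpha+a+b}(s,z)-\delta_{ij},
\end{equation}
where $0\leq i,j\leq m-1$ and $C_{ia}=\frac{(-1)^a}{a!}\binom{\alpha+i}{i-a}$. Our main result is the following.

\begin{proposition}\label{p:1}
For all $1\leq m\leq n$, $t>0$, and $k\geq1$, the $k$-th cumulant of~(\ref{eq:I}) is
\begin{equation}\label{eq:main}
\kappa_k=\sum_{d=0}^{k}\sum_{r=0}^{k-d}\binom{k}{d}Q_{r,d}(t)B_{k-d,r}(t),
\end{equation}
where $Q_{0,0}=0$ and
\begin{equation}\label{eq:Q}
Q_{r,d}(t)=\sum_{q=1}^{r+d}\frac{(-1)^{q-1}}{q}\,\partial_z^r\partial_s^d\tr\K^q\Big|_{s=z=0}
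\end{equation}
is a polynomial in $t$ with rational coefficients. This is the only representation of $\kappa_k$ as a polynomial in $\mu_1,\mu_2,\dots$ over $\mathbb{C}(t)$. If $m+n\geq3$ and $r+d\geq1$, then
\begin{equation}\label{eq:deg}
\deg Q_{r,d}=r(m+n-2)+d(m+n-3),
\end{equation}
and the leading coefficient of $Q_{r,d}$ is
\begin{equation}\label{eq:lead}
(-1)^{r-1}(r+d-1)!\,c^{r+d},\quad c=\frac{(-1)^{m+n}}{(m-1)!(n-1)!}.
\end{equation}
\end{proposition}

The Bell polynomial $B_{l,r}$ is a positive combination of all products $\mu_{j_1}\cdots\mu_{j_r}$ with $j_1+\dots+j_r=l$. For $m+n\geq3$, a product therefore occurs in $\kappa_k$ if and only if $j_1+\dots+j_r\leq k$, and~(\ref{eq:deg}) gives the degree of its coefficient. The case $k=1$ reads $\kappa_1=Q_{0,1}+Q_{1,0}\mu_1$, which is~(\ref{eq:Wei}). The case $k=2$ is the variance
\begin{equation}\label{eq:var}
\kappa_2=Q_{0,2}+2Q_{1,1}\mu_1+Q_{2,0}\mu_1^2+Q_{1,0}\mu_2.
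\end{equation}
With subscripts on $\K$ denoting derivatives at $s=z=0$, its coefficients are
\begin{align*}
Q_{0,2}&=\tr\left(\K_{ss}-\K_s^2\right),& Q_{2,0}&=-\tr\K_z^2,\\
Q_{1,1}&=\tr\left(\K_{sz}-\K_s\K_z\right),& Q_{1,0}&=\tr\K_z.
\end{align*}
For example, for $m=n=2$,
\begin{multline*}
\kappa_2=-(1-t)^2+2\left(t-t^2+t^3\right)\mu_1\\
-\left(2+4t^2+t^4\right)\mu_1^2+\left(2+t^2\right)\mu_2.
\end{multline*}
Table~\ref{t:eg} gives further examples in terms of moments, which are shorter to print.

\begin{table*}[!t]
\caption{Moments of Mutual Information Obtained From~(\ref{eq:main})}\label{t:eg}
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{ccl}
\toprule
$m=2$, $n=2$ & $\E[\I]$ & $1-t+(2+t^2)\mu_1$\\
 & $\E[\I^2]$ & $(4-2t)\mu_1+2\mu_1^2+(2+t^2)\mu_2$\\
 & $\E[\I^3]$ & $6\mu_1^2+(6-3t)\mu_2+6\mu_1\mu_2+(2+t^2)\mu_3$\\
\midrule
$m=2$, $n=4$ & $\E[\I]$ & $\frac16\big(20-6t-t^2-t^3+(12-12t+6t^2+2t^3+t^4)\mu_1\big)$\\
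 & $\E[\I^2]$ & $\frac16\big(51-22t+t^2+(80-80t+30t^2-4t^3)\mu_1$\\
 & & $\qquad+\,(12-24t+24t^2-8t^3+t^4)\mu_1^2+(12-12t+6t^2+2t^3+t^4)\mu_2\big)$\\
\midrule
$m=3$, $n=3$ & $\E[\I]$ & $\frac14\big(10-10t-3t^2-t^3+(12+12t^2+4t^3+t^4)\mu_1\big)$\\
 & $\E[\I^2]$ & $\frac14\big(16-34t+(60-40t+40t^2-4t^3)\mu_1$\\
 & & $\qquad+\,(24+24t^2-8t^3+2t^4)\mu_1^2+(12+12t^2+4t^3+t^4)\mu_2\big)$\\
\bottomrule
\end{tabular}
\end{table*}

For large arrays, the matrices in~(\ref{eq:Q}) can be avoided. Define
\begin{equation}\label{eq:Psi}
\Psi=\sum_{r,d\geq0}Q_{r,d}\frac{z^rs^d}{r!\,d!},\qquad
\theta=t\partial_t+\big((t-s)z-s\big)\partial_z.
\end{equation}

\begin{proposition}\label{p:2}
The series $G=\theta\Psi$ satisfies
\begin{multline}\label{eq:rec}
\theta(\theta-1)^2G+6(\theta G)^2-4G\,\theta G\\
-\left((t+m+n+s)^2-4st-4mn\right)\theta G\\
+t(t+m+n-s)G+2mnst=0,
\end{multline}
and
\begin{equation}\label{eq:init}
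\Psi\big|_{t=0}=m\ln(1+z)+\sum_{j=1}^{n-1}\min(m,n-j)\ln\Big(1+\frac{s}{j}\Big).
\end{equation}
These equations determine $\Psi$ among the formal power series in $s,z$ that have polynomial coefficients in $t$ and vanish at $s=z=0$. For fixed $k$, they yield all $Q_{r,d}$ with $r+d\leq k$ in $n^{1+o(1)}$ arithmetic operations on rational numbers, uniformly in $m\leq n$. For $k=1$, $O(n)$ operations suffice.
\end{proposition}

The exponent of $n$ is optimal, since $Q_{1,0}$ alone has $m+n-1$ coefficients.

One may ask whether $\mu_2$ could be removed from~(\ref{eq:var}) by allowing expressions more complicated than polynomials. An \emph{$\Ei$-extension} of a field of functions is obtained by adjoining finitely many functions in turn, each algebraic over the current field or of the form $\e^v$, $\ln v$, or $\Ei(v)$ with $v$ in the current field. All functions are taken to be meromorphic on some disc in $\operatorname{Re}t>0$. Put
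\begin{equation}
F_j=\mathbb{C}\left(t,\e^t,\mu_1,\dots,\mu_j\right),\qquad j\geq0.
\end{equation}
By~(\ref{eq:main}), $F_j$ contains the cumulants of order at most $j$ for all channel dimensions.

\begin{proposition}\label{p:3}
For all $1\leq m\leq n$ and $k\geq2$, no $\Ei$-extension of $F_{k-1}$ contains $\kappa_k$. In particular, the variance cannot be built from $t$ by finitely many algebraic operations, exponentials, logarithms, and exponential integrals.
\end{proposition}

Finally, the reduction to single-antenna moments persists, in a less precise form, under correlation at both ends.

\begin{proposition}\label{p:4}
Replace $\mathbf{H}$ in~(\ref{eq:I}) by $\mathbf{R}^{1/2}\mathbf{H}\mathbf{T}^{1/2}$, with $\mathbf{R}$ and $\mathbf{T}$ fixed and positive semidefinite. Then $\kappa_k$ is a linear combination, with coefficients in $\mathbb{R}[t,1/t]$, of the products $\mu_{j_1}(t/\omega_1)\cdots\mu_{j_r}(t/\omega_r)$, where $r\geq0$, $j_1+\dots+j_r\leq k$, and each $\omega_i$ is a nonzero eigenvalue of $\mathbf{R}\otimes\mathbf{T}$.
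\end{proposition}

\section{Proof of the Main Result}\label{sec:proof}
We prove Proposition~\ref{p:1} in three steps. We first write~(\ref{eq:MGF}) as a polynomial in $s$, $t$, and $z_0$. We then replace $z_0$ by a free variable and read off all the degrees from one scaling limit. The third step is an independence property of the $\mu_j$, which gives uniqueness and Proposition~\ref{p:3}. Propositions~\ref{p:2} and~\ref{p:4} are proved afterwards. The first step is in the spirit of the construction of Painlev\'e $\tau$-functions from one seed function~\cite{FW}, and traces are used in it as in~\cite{SWLC}.

The first step rests on the following lemma, whose proof is given in the Appendix.

\begin{lemma}\label{l:1}
For $t>0$, $s\in\mathbb{C}$, and any integer $p\geq0$,
\begin{gather}
\int_0^\infty x^p\left(1+\frac{x}{t}\right)^s\e^{-x}\dd x=h_p\big(s,z_0(s,t)\big),\label{eq:L1}\\
t\,\partial_tz_0=(t-s)z_0-s.\label{eq:ode}
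\end{gather}
\end{lemma}

Define the polynomial
\begin{equation}\label{eq:Phi}
\Phi(s,z;t)=\frac{1}{D_m}\det\big(h_{\alpha+i+j}(s,z)\big)_{i,j=0}^{m-1}.
\end{equation}
By~(\ref{eq:MGF}) and~(\ref{eq:L1}),
\begin{equation}\label{eq:MPhi}
M(s,t)=\Phi\big(s,z_0(s,t);t\big).
\end{equation}
The matrix $(C_{ia})$ is triangular with diagonal entries $(-1)^i/i!$, so~(\ref{eq:K}) gives $\Phi=\det(\mathbf{I}_m+\K)$. Moreover, $\sum_aC_{ia}x^a$ is the Laguerre polynomial $L_i^{(\alpha)}(x)$, and $h_p(0,0)=p!$ by~(\ref{eq:L1}). The orthogonality relation
\begin{equation*}
\int_0^\infty x^\alpha\e^{-x}L_i^{(\alpha)}(x)L_j^{(\alpha)}(x)\dd x=\frac{(\alpha+i)!}{i!}\delta_{ij}
\end{equation*}
thus shows that $\K=0$ at $s=z=0$. Near this point,
\begin{equation}
\ln\Phi=\sum_{q\geq1}\frac{(-1)^{q-1}}{q}\tr\K^q.
\end{equation}
The $q$-th term lies in $\mathbb{Q}[t,s,z]$ and vanishes to order at least $q$ in $(s,z)$. Hence the Taylor coefficients of $\ln\Phi$ are the polynomials~(\ref{eq:Q}), that is, $\Psi=\ln\Phi$. Substituting $z=z_0$ and comparing the coefficients of $s^k$ by means of~(\ref{eq:Bell}) and~(\ref{eq:MPhi}) proves~(\ref{eq:main}).

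For the second step, let $N=m+n-2\geq1$. Individual terms in the expansion of~(\ref{eq:Phi}) have degree $m(n-1)$ in $t$, so the cancellation between them must be accounted for. To this end we set
\begin{equation}\label{eq:scale}
s=\xi\,t^{1-N},\qquad z=\zeta\,t^{-N},\qquad|\xi|,|\zeta|\leq\tfrac14,
\end{equation}
and let $t\to\infty$. All estimates below are uniform in the complex variables $\xi$ and $\zeta$. Since $h_p$ is affine in $z$,
\begin{equation}\label{eq:split}
h_p(s,z)=h_p(s,z_0)+(z-z_0)\,\partial_zh_p.
\end{equation}
For $t\geq1$ we have $|s|\leq1$, so $|(1+x/t)^s-1|\leq x/t$. Then~(\ref{eq:L1}) and~(\ref{eq:h}) give
\begin{equation*}
h_p(s,z_0)=p!+O(1/t),\quad\partial_zh_p=(-t)^p\big(1+O(1/t)\big).
\end{equation*}
Integration by parts in~(\ref{eq:L1}) with $p=0$ gives
\begin{equation*}
z_0=\frac{s}{t}\int_0^\infty\left(1+\frac{x}{t}\right)^{s-1}\e^{-x}\dd x=t^{-N}\big(\xi+O(1/t)\big).
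\end{equation*}
Therefore, for $0\leq p\leq N$, (\ref{eq:split}) becomes
\begin{equation}
h_p(s,z)=p!+(-1)^N(\zeta-\xi)\delta_{pN}+O(1/t).
\end{equation}
The index $p=\alpha+i+j$ in~(\ref{eq:Phi}) is at most $N$, with equality only for $i=j=m-1$. The matrix $((\alpha+i+j)!)$ has determinant $D_m$, and the cofactor of that corner entry is $D_{m-1}$, where $D_0=1$. As $(-1)^ND_{m-1}/D_m=c$, we obtain
\begin{equation}\label{eq:limit}
\Phi\left(\xi t^{1-N},\zeta t^{-N};t\right)=1+c(\zeta-\xi)+O(1/t).
\end{equation}
Since $|c(\zeta-\xi)|\leq1/2$, the principal logarithms converge uniformly as well. By Cauchy's formula, so do their derivatives at $\xi=\zeta=0$. For $r+d\geq1$ this means
\begin{align}
\lim_{t\to\infty}\frac{Q_{r,d}(t)}{t^{rN+d(N-1)}}&=\partial_\zeta^r\partial_\xi^d\ln\big(1+c(\zeta-\xi)\big)\Big|_{\xi=\zeta=0}\nonumber\\
&=(-1)^{r-1}(r+d-1)!\,c^{r+d}.
\end{align}
The limit is nonzero and $Q_{r,d}$ is a polynomial, which proves~(\ref{eq:deg}) and~(\ref{eq:lead}).

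The third step is the next lemma, also proved in the Appendix.

\begin{lemma}\label{l:2}
The functions $\mu_1,\mu_2,\dots$ are algebraically independent over $\mathbb{C}(t)$. For $k\geq2$, no $\Ei$-extension of $F_{k-1}$ contains $\mu_k$.
\end{lemma}

The first assertion gives the uniqueness of~(\ref{eq:main}) and finishes the proof of Proposition~\ref{p:1}.

To use the second assertion, we evaluate $\Phi$ at $t=0$, where $h_p=(1+z)(s+1)_p$. The classical identity $\det(\Gamma(a+i+j))_{i,j=0}^{m-1}=\prod_{i=0}^{m-1}i!\,\Gamma(a+i)$ yields
\begin{equation}
\Phi(s,z;0)=(1+z)^m\prod_{i=\alpha}^{n-1}\frac{(s+1)_i}{i!}.
\end{equation}
Taking logarithms gives~(\ref{eq:init}), and in particular $Q_{1,0}(0)=m\neq0$. By~(\ref{eq:main}), $\kappa_k-Q_{1,0}\mu_k\in F_{k-1}$. An extension of $F_{k-1}$ that contains $\kappa_k$ must therefore contain $\mu_k$, and Proposition~\ref{p:3} follows.

We turn to Proposition~\ref{p:2}. For real $s$, let $g=t\partial_t\ln M$, and let primes denote derivatives in $t$. The theorem of Chen and McKay~\cite{ChenMcKay} (see also~\cite[Proposition~1]{LMC}, where the variable is $t/m$) states that
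\begin{multline}\label{eq:PV}
(tg'')^2=\big((t+m+n+s)g'-g\big)^2\\
-4(tg'-g+mn)\left(g'^2+sg'\right).
\end{multline}
For $s\neq0$, the analytic function
\begin{equation*}
g=-\frac{s}{M}\,\E\left[\e^{s\I}\sum_{i=1}^m\frac{\lambda_i}{t+\lambda_i}\right]
\end{equation*}
is nonzero and tends to $0$ as $t\to\infty$, so $g''\not\equiv0$. We may thus differentiate~(\ref{eq:PV}) and cancel $2g''$, which gives
\begin{multline}\label{eq:third}
t^2g'''+tg''+6tg'^2-4gg'\\
-\left((t+m+n+s)^2-4st-4mn\right)g'\\
+(t+m+n-s)g+2mns=0.
\end{multline}
By~(\ref{eq:ode}), applying $t\partial_t$ after the substitution $z=z_0$ is the same as applying $\theta$ before it. Also, $t^3g'''+t^2g''=t\partial_t(t\partial_t-1)^2g$. Multiplying~(\ref{eq:third}) by $t$ therefore proves~(\ref{eq:rec}) at $z=z_0(s,t)$.

Since $G=\theta\Phi/\Phi$, the left side of~(\ref{eq:rec}) is a polynomial $P(s,z;t)$ divided by a power of $\Phi$. Suppose that $P\neq0$, and let $P_q$ be its nonzero homogeneous part of lowest degree $q$ in $(s,z)$. As $z_0=s\mu_1+O(s^2)$, the coefficient of $s^q$ in $P(s,z_0;t)=0$ is $P_q(1,\mu_1;t)$. Its vanishing contradicts Lemma~\ref{l:2}. Hence~(\ref{eq:rec}) holds identically in $z$.

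It remains to solve~(\ref{eq:rec}). Order the pairs $(r,d)$ by increasing $r+d$, and break ties by increasing $d$. With $\theta_r=t(\partial_t+r)$, any polynomial $Q(t)$ satisfies
\begin{equation*}
\theta\left(Qz^rs^d\right)=(\theta_rQ)z^rs^d-rQ\left(z^{r-1}+z^r\right)s^{d+1},
\end{equation*}
and the last two monomials come later in this order. Because $\Psi$ has no constant term, the quadratic terms in~(\ref{eq:rec}) involve only earlier pairs. The coefficient of $z^rs^d$ in~(\ref{eq:rec}) is thus an equation
\begin{equation}\label{eq:tri}
\mathcal{L}_r\theta_rQ_{r,d}=S_{r,d},
\end{equation}
where $S_{r,d}$ is determined by the earlier polynomials, $S_{1,0}=0$, and, with $\sigma=m+n$,
\begin{equation*}
\mathcal{L}_r=\theta_r(\theta_r-1)^2-\left(t^2+2\sigma t+\alpha^2\right)\theta_r+t(t+\sigma).
\end{equation*}
From $\theta_rt^j=jt^j+rt^{j+1}$ we compute
\begin{align}
\mathcal{L}_rt^j={}&j\left((j-1)^2-\alpha^2\right)t^j\nonumber\\
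&+\left(r(3j^2-j-\alpha^2)-\sigma(2j-1)\right)t^{j+1}\nonumber\\
&+\left(r^2(3j+1)-2\sigma r-j+1\right)t^{j+2}\nonumber\\
&+\left(r^3-r\right)t^{j+3}.\label{eq:band}
\end{align}
The polynomial $y=\theta_rQ_{r,d}$ has no constant term, so only $j\geq1$ matters. There are three cases.

If $r\geq2$, then $\mathcal{L}_r$ raises degrees by exactly three and $\theta_r$ by exactly one. Back substitution from the highest power determines first $y$ and then $Q_{r,d}$.

If $r=0$, then $\mathcal{L}_0t^j$ has degree $j+2$ for $j\geq2$, and $\mathcal{L}_0t=-\sigma t^2-\alpha^2t$ has degree two. These degrees are distinct, so back substitution determines $y$. This gives $Q_{0,d}$ up to a constant, which is fixed by~(\ref{eq:init}).

If $r=1$, the last term of~(\ref{eq:band}) vanishes and the coefficient of $t^{j+2}$ is $2(j+1-\sigma)$. Back substitution determines $y$, and then $Q_{1,d}$, once the coefficient of $t^{\sigma-1}$ in $y$ is prescribed. The kernel of $\mathcal{L}_1\theta_1$ on polynomials thus has dimension at most one, and it is spanned by $Q_{1,0}$. For $d=0$ we prescribe the value $1$ and rescale so that $Q_{1,0}(0)=m$. For $d\geq1$ we prescribe the value $0$ and add the unique multiple of $Q_{1,0}$ that makes $Q_{1,d}(0)=0$, as~(\ref{eq:init}) requires.

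This proves uniqueness. For fixed $k$ there are boundedly many pairs $(r,d)$, and all degrees are $O(n)$ by~(\ref{eq:deg}). The initial values cost $O(n)$ operations, and so does each back substitution, because~(\ref{eq:band}) has four terms. Forming $S_{r,d}$ takes $O(n)$ operations and a bounded number of products of polynomials of degree $O(n)$. No such product is needed when $k=1$, and each costs $n^{1+o(1)}$ operations by fast multiplication~\cite[Ch.~8]{GG}. Proposition~\ref{p:2} is proved.

Lastly, we prove Proposition~\ref{p:4}. Padding $\mathbf{R}$ with zero rows and columns, we may assume $m=n$. Let $\rho_i$ and $\tau_j$ be the eigenvalues of $\mathbf{R}$ and $\mathbf{T}$, and put
\begin{equation*}
\varphi(\omega)=\int_0^\infty\left(1+\frac{\omega x}{t}\right)^{s+n-1}\e^{-x}\dd x,
\end{equation*}
which is smooth for $\omega\geq0$. When each matrix has distinct positive eigenvalues and $|s|<1$, it is known~\cite{SMM,SWLC} that
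\begin{equation}\label{eq:corr}
M(s,t)=\frac{t^{n(n-1)/2}}{\prod_{i=1}^{n-1}(s+i)^i}\,
\frac{\det\big(\varphi(\rho_i\tau_j)\big)_{i,j=1}^{n}}{\prod_{i<j}(\rho_j-\rho_i)(\tau_j-\tau_i)}.
\end{equation}
For repeated or zero eigenvalues, we pass to the limit using divided differences. The second fraction becomes a polynomial in finitely many derivatives $\varphi^{(l)}(\rho_i\tau_j)$, with real coefficients independent of $s$ and $t$. We have $\varphi^{(l)}(0)=l!\,(s+n-l)_l\,t^{-l}$. For $\omega>0$, expanding $(1+\omega x/t)^{n-1}$ and using~(\ref{eq:L1}) shows that $\varphi(\omega)$ is a polynomial in $s$, $t^{\pm1}$, $\omega^{\pm1}$, and $z_0(s,t/\omega)$. By~(\ref{eq:ode}), so are its derivatives in $\omega$.

Thus $M$ is a power series in $s$ and the $z_0(s,t/\omega)$, with coefficients in $\mathbb{R}[t,1/t]$ and constant term $M(0,t)=1$. Its logarithm has coefficients in the same ring. Inserting~(\ref{eq:Bell}) and taking the coefficient of $s^k$ proves Proposition~\ref{p:4}.

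\section{Conclusion and Future Work}\label{sec:con}
We have shown that the formula~(\ref{eq:Wei}) for the ergodic mutual information is the first of a family that covers all cumulants of the i.i.d.\ Rayleigh channel. This confirms the structure anticipated in~\cite{Wei}. The channel dimensions enter only through polynomials of known degrees, and each order brings exactly one new special function.

Several questions remain. At low SNR, the terms of~(\ref{eq:main}) can be large while their sum is small, so floating-point evaluation may need extra precision. A form free of cancellation would be useful, as would a bound on the bit complexity in Proposition~\ref{p:2}, which counts arithmetic operations only.

For correlated channels, Proposition~\ref{p:4} identifies the special functions but gives neither exact degrees nor a fast recursion. It would be interesting to find both in terms of the eigenvalue multiplicities, and to obtain a counterpart of Proposition~\ref{p:1} for real Gaussian channels.

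\appendix
\section*{Proof of Lemma~\ref{l:1}}
Let $J_l=\int_0^\infty(x+t)^l(1+x/t)^s\e^{-x}\dd x$. Expanding in powers of $s$ gives $J_0=1+z_0$, and integration by parts gives
\begin{equation*}
J_l=t^l+(s+l)J_{l-1},\qquad l\geq1.
\end{equation*}
By induction,
\begin{equation*}
J_l=z_0\,(s+1)_l+\sum_{i=0}^{l}(s+i+1)_{l-i}\,t^i.
\end{equation*}
The binomial expansion of $x^p=((x+t)-t)^p$ now yields~(\ref{eq:L1}). Differentiating $1+z_0=\e^tt^{-s}\int_t^\infty x^s\e^{-x}\dd x$ yields~(\ref{eq:ode}).

\section*{Proof of Lemma~\ref{l:2}}
We use the Liouville-type theorem of Singer, Saunders, and Caviness~\cite[Theorem~1.1]{SSC} in the case of logarithmic integrals; see also~\cite{Hebisch}. It applies to $\Ei$-extensions because $\Ei(v)'=u'/v$ with $u=\e^v$. It states the following. Let $F$ be a differential field with constants $\mathbb{C}$ and algebraic closure $\overline{F}$. If $f\in F$ has an antiderivative in an $\Ei$-extension of $F$, then
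\begin{equation}\label{eq:SSC}
f=w_0'+\sum_i\beta_i\frac{w_i'}{w_i}+\sum_i\gamma_i\frac{u_i'}{v_i},\qquad\frac{u_i'}{u_i}=v_i',
\end{equation}
where the sums are finite, $\beta_i,\gamma_i\in\mathbb{C}$, and $w_i,u_i,v_i\in\overline{F}$.

Put $f_0=\e^{-t}$ and $f_j=\e^{-t}\mu_j/j!$. Comparing coefficients in~(\ref{eq:ode}) gives
\begin{equation}\label{eq:f}
f_j'=-f_{j-1}/t,\qquad j\geq1.
\end{equation}
Hence $F_j=F_{j-1}(f_j)$ is a differential field, and the constants of $\overline{F}_j$ are $\mathbb{C}$. Let $(T_j)$ be the statement that $f_{j-1}/t$ has no representation~(\ref{eq:SSC}) over $\overline{F}_{j-1}$ in which the last sum is empty. Statement $(T_1)$ is Liouville's theorem that $\e^{-t}/t$ has no elementary antiderivative~\cite{Ros72}.

Let $k\geq2$ and assume $(T_1),\dots,(T_{k-1})$. We show that $f_{k-1}/t$ has no representation~(\ref{eq:SSC}) over $\overline{F}_{k-1}$ at all. This implies $(T_k)$, so the induction continues.

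For $1\leq j<k$, statement $(T_j)$ and~(\ref{eq:f}) show that $f_j$ is transcendental over $F_{j-1}$. The derivation $\mathcal{D}_j=\partial/\partial f_j$ therefore extends uniquely to $\overline{F}_j$, with kernel $\overline{F}_{j-1}$. It commutes with differentiation in $t$, since the commutator is a derivation that vanishes on $F_{j-1}$ and on $f_j$. We need two facts.

\emph{(a) No $y\in\overline{F}_{k-1}$ satisfies $y'=1/t$.} Otherwise, take the least $j$ with $y\in\overline{F}_j$. If $j=0$, the normalized trace of $y$ is an element of $F_0$ with derivative $1/t$. This is impossible for a function meromorphic on $\mathbb{C}$. If $j\geq1$, then $(\mathcal{D}_jy)'=\mathcal{D}_j(1/t)=0$, so $\eta=\mathcal{D}_jy$ is a constant, nonzero by the choice of $j$. Then $w=y-\eta f_j\in\overline{F}_{j-1}$ and $\eta f_{j-1}/t=w'-t'/t$, contrary to $(T_j)$.

\emph{(b) If $u,v\in\overline{F}_{k-1}$ and $u'/u=v'$, then $u,v\in\overline{F}_{k-2}$.} This is a residue argument of Rosenlicht~\cite{Ros76}; compare~\cite[Lemma~4]{Hebisch}. Write $\mathcal{D}=\mathcal{D}_{k-1}$. The element $\eta=\mathcal{D}u/u-\mathcal{D}v$ has derivative $\mathcal{D}(u'/u-v')=0$, so it is a constant. With $w=v+\eta f_{k-1}$, we have $\mathrm{d}u/u=\mathrm{d}w$ in the function field $\overline{F}_{k-2}(f_{k-1},u,v)$ of one variable over $\overline{F}_{k-2}$. An exact differential has no residues, so $u$ has no zeros or poles. Hence $u$, and then $w$, lie in $\overline{F}_{k-2}$. Now $\eta f_{k-2}/t=u'/u-w'$, and $(T_{k-1})$ forces $\eta=0$. Thus $v=w\in\overline{F}_{k-2}$.

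Suppose that~(\ref{eq:SSC}) holds for $f=f_{k-1}/t$ over $\overline{F}_{k-1}$, and apply $\mathcal{D}$. By (b), the last sum is annihilated, and we are left with
\begin{equation*}
\frac1t=\left(\mathcal{D}w_0+\sum_i\beta_i\frac{\mathcal{D}w_i}{w_i}\right)',
\end{equation*}
contrary to (a). This completes the induction.

By~(\ref{eq:f}) and the quoted theorem, neither $f_k$ nor $\mu_k$ lies in an $\Ei$-extension of $F_{k-1}$ when $k\geq2$. Moreover, all $(T_j)$ hold, so each $\mu_j$ is transcendental over $F_{j-1}$. This gives the algebraic independence.

\end{document}
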